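# A Sharp Tone Count for Forced Oscillation Source Location in Weakly Lossy Classical Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** No quadratic energy function makes every component of a lossy classical power system passive. This paper determines how much better other forced oscillation source location methods can do in the worst case. We study the linearized $n$-machine classical model with positive synchronizing coefficients and one torque source. The network is known and measured everywhere without noise, while inertias and dampings are unknown. We first show that if any method locates every sinusoidal source in a given network, then so does the Dissipating Energy Flow method. We then show that, at any loss level, a local test finds the source whenever the oscillation contains $n-1$ distinct frequencies. This count is optimal on every connected topology with $n\ge3$, for almost all network parameters and all sufficiently small positive losses. In that setting there are $n$ stable, lightly damped systems which have different sources but produce identical measurements containing $n-2$ frequencies. On a radial network with one resistive line, these frequencies can be prescribed.

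## I. Introduction

A forced oscillation (FO) is usually stopped by finding the equipment which drives it. Phasor Measurement Units (PMUs) supply the data, but the dynamical model needed to interpret them is often uncertain. The Dissipating Energy Flow (DEF) method [1], [2] is attractive because it needs no such model. Resistance can make it fail [3], [4], and variants have been designed to compensate [5].

Chevalier, Vorobev and Turitsyn [6] proved that no constant quadratic energy function renders all components of a lossy classical system passive. They also observed that a classical generator's admittance can be fitted to PMU data, and they proposed using more of the spectrum to support such inference. Two questions remain. Can a method which is not based on a quadratic energy succeed where the DEF fails? If one frequency does not carry enough information, how many are needed?

Inference methods for uncertain models are developed in [7] and [8]. The closest identifiability result is due to Sun [9], who characterizes single-frequency identifiability for a known model. With a known model and full measurements, one frequency always suffices in our setting. It is also known that losses can cause self-sustained oscillations [10], [11], and that added damping need not help when the coupling is nonsymmetric [12], [13]. We use both effects. To our knowledge, the number of frequencies needed for source location has not been determined before.

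We call each frequency of an oscillation a *tone*. For the linearized classical model with positive synchronizing coefficients, one torque source, and unknown inertias and dampings, the contributions of this paper are as follows.

1. We characterize the networks in which one tone always suffices. In these networks, the DEF method already succeeds.
2. We prove that $n-1$ tones always suffice, using a test which needs only each generator's own PMU and transient reactance.
3. We prove that $n-2$ tones do not suffice for any method in almost every sufficiently weakly lossy network. An arbitrarily small resistance thus raises the required count from $1$ to $n-1$.
4. We show that the $n-2$ tones can be prescribed, for example as harmonics, in a radial network with one resistive line.

The lower bounds are worst-case statements which use tuned inertias and dampings. Proposition 1 shows that typical events are much easier.

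Section II states the model and the problem. Section III treats one tone, and Section IV treats many. Section V gives a closed-form example, and Section VI concludes.

## II. Perturbative Model and Problem Statement

### A. Network Modeling

Generator $i\in\{1,\dots,n\}$ is an EMF of constant magnitude and angle $\delta_i$ behind a transient reactance $X_i'$. A *network* consists of these reactances, the lines, any constant impedance or constant power loads, and an operating point at which the algebraic equations have a nonsingular Jacobian. Mechanical powers take the values which the operating point requires, with negative values representing motors.

After linearization, all voltage and current perturbations are static linear functions of $\Delta\delta$. The electrical power outputs satisfy
$$\Delta P=K\Delta\delta,\qquad K_{il}=-k_{il}\ (i\ne l),\qquad K\mathbf 1=0 .$$
Without resistance, $K$ is a Schur complement of the Hessian of the potential energy [14], so it is symmetric. With resistance, it generally is not.

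**Definition 1.** A network is **cohesive** if $k_{il}>0$ for all $i\neq l$.

A connected inductive network whose rotor angles differ by less than $90^\circ$ is cohesive. It remains so under small loads and losses.

A *system* is a network together with positive diagonal inertia and damping matrices $M$ and $D$. Torque and rotor angle phasors are related by
$$\mathcal Z(j\Omega)\tilde\delta=\tilde f,\qquad \mathcal Z(s)=s^2M+sD+K. \tag{1}$$

**Definition 2.** A system is **stable** if $\det\mathcal Z$ has a simple root at $0$ and all other roots have negative real part. An **undamped mode** is a pair $\Omega>0$, $\xi\ne0$ with $\mathcal Z(j\Omega)\xi=0$.

In a cohesive network, the Perron–Frobenius theorem shows that $K$ has rank $n-1$ and a positive left null vector $\pi$. The derivative of $\det\mathcal Z$ at $0$ is then a nonzero multiple of $\pi^\top D\mathbf 1$, so the root at $0$ is always simple. Stability is therefore an open condition on $(M,D)$, and it can be lost only through an undamped mode.

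### B. Events, Records and Locators

**Definition 3.** A **$q$-tone event** consists of a stable system, a source generator, and a torque at that generator with nonzero phasors at $q$ distinct positive frequencies. Its **record** lists these frequencies and the phasors of all voltages and currents at each of them.

The EMF is the terminal voltage plus $jX_i'$ times the output current. The PMU at generator $i$ therefore yields $\tilde\delta_i$ and $\tilde P_i$. Conversely, $\tilde\delta$ determines the whole record.

**Definition 4.** A **locator** for a network is any map from records to generators. It may use full knowledge of the network, but it is not given $M$ or $D$. The **tone count** $q^\star$ is the least $q\geq1$ for which some locator is correct on every event with at least $q$ tones.

Reactances conserve the dissipating power of [6], so we may evaluate it at the EMF. Generator $i$ absorbs
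$$P_i^\star=-\mathrm{Im}\{\tilde\delta_i^{*}\tilde P_i\},$$
which equals $\Omega D_i|\tilde\delta_i|^2$ if the generator is unforced. The DEF method *succeeds* if the source is the only generator with $P_i^\star<0$.

### C. Undamped Modes and Ambiguous Records

A feedback signal can be replayed as an external forcing without changing a trajectory (see, e.g., [15]). We apply this observation to damping torque.

**Lemma 1.** Suppose a system has undamped modes at $q$ distinct frequencies. Suppose that, for each $i$ in a set $\mathcal I$, changing only $D_i$ to some $D_i'>0$ makes the system stable. Then there is one $q$-tone record which, for every $i\in\mathcal I$, is produced by an event with source $i$. In this record, every generator in $\mathcal I$ has $P_i^\star>0$ at every tone.

*Proof.* Let $\mathcal Z_i$ describe the $i$th stable system. For each undamped mode,
$$\mathcal Z_i(j\Omega)\xi=j\Omega(D_i'-D_i)\,\xi_i\,e_i .$$
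Since $\mathcal Z_i(j\Omega)$ is nonsingular, $\xi_i\ne0$. Thus $\xi$ is the response to a nonzero torque at generator $i$. The record with $\tilde\delta=\xi$ at each tone does not depend on $i$, and $P_i^\star=\Omega D_i|\xi_i|^2>0$. ∎

Each $\xi$ can be scaled freely, so the tones may have any amplitudes and phases.

## III. Single Tone Analysis

We need one stability lemma, which is proved in Appendix A.

**Lemma 2.** Fix a cohesive network with $n\ge3$, inertias $M$, and $d>0$. There is a $\Lambda$ such that the system is stable whenever all $D_i\ge d$ and at least $n-2$ of the $D_i$ are at least $\Lambda$.

The following theorem holds at any loss level. Condition (2) is Kolmogorov's reversibility criterion [16].

**Theorem 1.** For a cohesive network with $n\geq2$, the following are equivalent:

- (a) $q^\star=1$.
- (b) The DEF method succeeds on every single-tone event.
- (c) For all distinct $h,i,l$,
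$$k_{hi}k_{il}k_{lh}=k_{ih}k_{li}k_{hl}. \tag{2}$$

*Proof.* Assume (c). Set $\pi_1=1$ and $\pi_i=k_{1i}/k_{i1}$ for $i>1$. Then $\mathrm{diag}(\pi)K$ is symmetric, so $\sum_i\pi_iP_i^\star=0$. Every non-source term is nonnegative. If all of them vanished, the non-source rotors would be at rest, and any non-source row of (1) would put the source at rest too. The source term is therefore negative, which proves (b). Applying (b) to any one tone of an event gives (a).

Now suppose (2) fails for generators 1, 2, 3. We show that (a) fails. Set
$$c_+=k_{12}k_{23}k_{31},\qquad c_-=k_{21}k_{32}k_{13},\qquad C=k_{13}k_{31}k_{23}k_{32}.$$
For small $t>0$, let $x=\sqrt{c_+c_-}-t(1+j)$ and
$$a_1=\frac{-x}{k_{23}k_{32}},\qquad a_2=\frac{-x}{k_{13}k_{31}},\qquad a_3=\frac{C(c_++c_--2x)}{x^2-c_+c_-}.$$
The $3\times3$ matrix with diagonal entries $a_i$ and off-diagonal entries $-k_{il}$ has determinant
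$$a_3(x^2-c_+c_-)/C+2x-c_+-c_-=0 .$$
As $t\to0$, the numerator of $a_3$ tends to $C(\sqrt{c_+}-\sqrt{c_-})^2>0$, so $\arg a_3\to135^\circ$. For small $t$, all three numbers $a_i-K_{ii}$ thus lie in the open second quadrant.

This quadrant is the open cone spanned by $s^2$ and $s$ at $s=j$. Hence there are $s_0$ near $j$ with $\mathrm{Re}\,s_0>0$, and $M_i,D_i^0>0$, such that
$$M_is_0^2+D_i^0s_0+K_{ii}=a_i,\qquad i=1,2,3.$$

Give every other generator unit inertia and damping $L$. Divide their rows of $\mathcal Z(s)$ by $Ls$ and let $L\to\infty$. The determinant converges uniformly near $s_0$ to the leading $3\times3$ minor, which vanishes at $s_0$. By Hurwitz's theorem, the system is not stable for large $L$. Fix such an $L\ge\max(\Lambda,d)$, where $d=\min_i D_i^0$ and $\Lambda$ comes from Lemma 2.

Consider the triples $(D_1,D_2,D_3)\ge(D_1^0,D_2^0,D_3^0)$ for which the system is not stable. This set is nonempty and closed, and Lemma 2 shows that it is bounded. Choose a point in it which maximizes $D_1+D_2+D_3$. Increasing any one coordinate gives a stable system. The chosen point is thus on the stability boundary and has an undamped mode. Lemma 1 gives a single-tone record with three possible sources. ∎

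Theorem 1 of [6] rules out quadratic energy functions for a class of components. Theorem 1 above rules out every single-frequency method, in each individual cohesive network which violates (2).

## IV. Multi-Tone Analysis

### A. A Local Test

Fitting the swing equation to data is a familiar idea [7], [8]. We use its simplest form.

**Definition 5.** Generator $i$ **passes the swing test** if there are $M',D'>0$ such that
$$\tilde P_i=(M'\Omega^2-jD'\Omega)\,\tilde\delta_i \tag{3}$$
at every tone $\Omega$ of the record.

This is a linear feasibility problem in two unknowns. It uses only $X_i'$ and the generator's own PMU.

**Theorem 2.** In a cohesive network with $n\ge2$, the source of any event with at least $n-1$ tones is the only generator which fails the swing test. Hence $q^\star\le n-1$.

*Proof.* Every non-source generator passes with its true parameters. Suppose the source passes too, and replace its parameters by $M',D'$. The resulting system has an undamped mode at every tone.

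Its determinant has $2n$ roots, whose sum is $-\sum_iD_i/M_i$. These include $0$ and $n-1$ imaginary pairs, so the last root is $s_0=-\sum_iD_i/M_i$. For every $i$,
$$M_is_0^2+D_is_0=M_i|s_0|\,(|s_0|-D_i/M_i)>0 .$$
Thus $\mathcal Z(s_0)$ is strictly diagonally dominant, and so nonsingular. This is a contradiction. ∎

Most events need far fewer tones.

**Proposition 1.** Fix a stable system, a source, and positive integers $h_1\ne h_2$. For all but finitely many $\Omega$, the source fails the swing test in every event which contains the tones $h_1\Omega$ and $h_2\Omega$.

*Proof.* Eliminate the other rotors from (1). Except at finitely many frequencies, the source $i$ has $\tilde\delta_i\neq0$ and $\tilde P_i=T(j\Omega)\tilde\delta_i$, where $T$ is rational and $T(\infty)=K_{ii}$. Passing requires $\mathrm{Re}\,T(j\Omega)/\Omega^2$ to take the same positive value at both tones. This rational function is either identically zero or asymptotic to $c\,\Omega^{-r}$ with $c\neq0$ and $r\ge2$. In the first case, passing is impossible. In the second, its values at $h_1\Omega$ and $h_2\Omega$ differ by a nonzero rational function of $\Omega$. ∎

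One might therefore expect a bound on $q^\star$ which does not depend on $n$. We now show that Theorem 2 cannot be improved by even one tone.

### B. Constructing $n-2$ Undamped Modes

The construction starts from a standard property of graph Laplacians [17]. In a symmetric network, make the inertias of generators $1,\dots,n-1$ proportional to their couplings with generator $n$. Then $n-2$ modes leave generator $n$ at rest. We show that, with small losses, the damping of generator $n$ drives all of these modes, and that the drive can be balanced separately for each one.

Let $K(\varepsilon)$ be a smooth family with $K(\varepsilon)\mathbf 1=0$, where $K(0)$ is symmetric and cohesive. Let $\pi(\varepsilon)$ be its left null vector with $\pi_n=1$, so that $\pi(0)=\mathbf 1$. Write
$$\mathrm{diag}(\pi)K=\begin{bmatrix}A&-(\sigma-\varepsilon\nu)\\-(\sigma+\varepsilon\nu)^\top&c\end{bmatrix}, \tag{4}$$
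where $\sigma,\nu\in\mathbb R^{n-1}$ are smooth in $\varepsilon$. The rows and columns of (4) sum to zero, so
$$A\mathbf 1=\sigma-\varepsilon\nu,\qquad A^\top\mathbf 1=\sigma+\varepsilon\nu,\qquad \mathbf 1^\top\nu=0,\qquad c=\mathbf 1^\top\sigma. \tag{5}$$
At $\varepsilon=0$, the matrix $A-\mathrm{diag}(\sigma)$ is the Laplacian of a connected graph. The problem
$$Au_m=\lambda_m\,\mathrm{diag}(\sigma)u_m,\qquad u_m^\top\mathrm{diag}(\sigma)u_m=1, \tag{6}$$
thus has $\lambda_0=1$ and $u_0=\mathbf 1/\sqrt c$. For $m=1,\dots,n-2$, it has $\lambda_m>1$ and $\sigma^\top u_m=0$.

**Definition 6.** The family is **nondegenerate** if, at $\varepsilon=0$, the $\lambda_m$ are distinct, no $u_m$ has a zero entry, and $\nu^\top u_m\ne0$ for all $m\ge1$.

**Lemma 3.** Let $n\geq3$ and let the family be nondegenerate. For all sufficiently small $\varepsilon>0$, there are positive $M,D$ such that:

- (a) The system has undamped modes at $n-2$ distinct frequencies $\Omega_m(\varepsilon)$.
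- (b) For every $\eta\in(0,\tfrac12]$, multiplying any one $D_i$ with $i<n$ by $1+\eta$, or multiplying $D_n$ by $1-\eta$, makes the system stable.

The $\Omega_m$ are smooth up to $\varepsilon=0$, where they equal $\sqrt{\lambda_m}$. If $K$ depends smoothly on further parameters, these conclusions hold locally uniformly, and the $\Omega_m$ are jointly smooth.

*Proof.* Multiplying row $i$ of $\mathcal Z$ by $\pi_i$ only rescales $M_i$ and $D_i$. We may therefore replace $K$ by (4).

*Step 1: Parameters.* Give the first $n-1$ generators the inertia and damping matrices
$$M_\circ=\mathrm{diag}(\sigma+\varepsilon\mu),\qquad D_\circ=\varepsilon^2\gamma M_\circ .$$
The number $\gamma>0$ and the vector $\mu$, with $\mathbf 1^\top\mu=0$, are chosen in Step 4. Let $D_n\in[\tfrac12,1]$. Using the values at $\varepsilon=0$, fix $M_n$ so large that
$$\beta_m:=\lambda_m\Big(M_n-\frac{c}{\lambda_m-1}\Big)>\sqrt{\lambda_m},\qquad m\ge1. \tag{7}$$

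*Step 2: Characteristic equation.* For small $\varepsilon$, the pencil $A-\lambda M_\circ$ has simple real eigenvalues $\hat\lambda_m$. Choose right and left eigenvectors $r_m,l_m$ with $l_m^\top M_\circ r_m=1$. These quantities are smooth in $(\varepsilon,\mu)$ and reduce to $\lambda_m,u_m,u_m$ at $\varepsilon=0$. With $z=s^2+\varepsilon^2\gamma s$, a Schur complement gives
$$\frac{\det\mathcal Z(s)}{\det M_\circ}=\Big[M_ns^2+D_ns+c-\sum_{m=0}^{n-2}\frac{\rho_m}{z+\hat\lambda_m}\Big]\prod_{m=0}^{n-2}(z+\hat\lambda_m), \tag{8}$$
where $\rho_m=[(\sigma+\varepsilon\nu)^\top r_m]\,[(\sigma-\varepsilon\nu)^\top l_m]$.

Pair each eigenvector equation with $\mathbf 1$ and use (5):
$$(\sigma+\varepsilon\nu)^\top r_m=\hat\lambda_m(\sigma+\varepsilon\mu)^\top r_m,\qquad(\sigma-\varepsilon\nu)^\top l_m=\hat\lambda_m(\sigma+\varepsilon\mu)^\top l_m .$$
For $m\ge1$, these identities rearrange to
$$(\sigma+\varepsilon\nu)^\top r_m=\frac{\varepsilon\hat\lambda_m(\nu-\mu)^\top r_m}{\hat\lambda_m-1},\qquad(\sigma-\varepsilon\nu)^\top l_m=-\frac{\varepsilon\hat\lambda_m(\nu+\mu)^\top l_m}{\hat\lambda_m-1}.$$
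Therefore $\rho_m=-\varepsilon^2C_m$, where $C_m$ is smooth and has the value
$$C_m^0=\Big(\frac{\lambda_m}{\lambda_m-1}\Big)^2\big[(\nu^\top u_m)^2-(\mu^\top u_m)^2\big] \tag{9}$$
at $\varepsilon=0$. Also, $\rho_0=c$ at $\varepsilon=0$.

*Step 3: Roots.* At $\varepsilon=0$, (8) equals
$$s\,\big[M_ns^3+D_ns^2+(M_n+c)s+D_n\big]\prod_{m\ge1}(s^2+\lambda_m).$$
The cubic is Hurwitz, because $D_n(M_n+c)>M_nD_n$. Every nearby system thus has a simple root at $0$, three roots in the open left half-plane, and simple roots $s_m,s_m^*$ near $\pm j\sqrt{\lambda_m}$.

Let $h_m(s)$ be the bracket in (8) with the $m$th term of the sum omitted. The root $s_m$ solves
$$z+\hat\lambda_m+\varepsilon^2C_m/h_m(s)=0 .$$
At $\varepsilon=0$, we have $h_m(j\sqrt{\lambda_m})=-\beta_m+j\sqrt{\lambda_m}D_n\neq0$. Substitute $s=j\hat\lambda_m^{1/2}+\varepsilon^2\zeta$ and divide by $\varepsilon^2$:
$$2j\hat\lambda_m^{1/2}\zeta+\varepsilon^2\zeta^2+\gamma s+C_m/h_m(s)=0 .$$
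At $\varepsilon=0$, this equation is affine in $\zeta$ with nonzero slope. The implicit function theorem gives a smooth solution $\zeta_m(\varepsilon,\mu,D_n)$. We have $\mathrm{Re}\,s_m=\varepsilon^2\,\mathrm{Re}\,\zeta_m$, and
$$2\,\mathrm{Re}\,\zeta_m(0,\mu,D_n)=-\gamma+\frac{C_m^0D_n}{\beta_m^2+\lambda_mD_n^2}. \tag{10}$$

*Step 4: Balancing.* Set $D_n=1$. The numbers $y_m=\mu^\top u_m$, $m\ge1$, are linear coordinates on the subspace $\mathbf 1^\top\mu=0$. By (9), the $m$th expression (10) depends only on $y_m$.

Since $\nu^\top u_m\ne0$, we can fix $\gamma>0$ so small that all these expressions are positive at $y=0$. Each then has a simple zero at some $y_m>0$. The Jacobian in $y$ at the common zero is diagonal and nonsingular. The implicit function theorem gives a smooth $\mu(\varepsilon)$ for which every $\mathrm{Re}\,s_m$ is exactly zero. This proves (a), with $\Omega_m=\mathrm{Im}\,s_m$.

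*Step 5: Stabilization.* At the chosen zero, (10) forces $C_m^0>0$. By (7), the expression (10) has a positive derivative in $D_n$ throughout $[\tfrac12,1]$. The same holds for $\mathrm{Re}\,\zeta_m$ when $\varepsilon$ is small. Lowering $D_n$ to $1-\eta$ therefore moves every $s_m$ into the open left half-plane.

Now let $i<n$. At $\varepsilon=0$, the matrix $\mathcal Z(s_m)$ is symmetric with null vector $v=(u_m,0)$. The sensitivity of this simple root is
$$\frac{\partial s_m}{\partial D_i}=-\frac{s_mv_i^2}{v^\top(2s_mM+D)v}=-\tfrac12(u_m)_i^2<0 .$$
Its real part stays negative in a fixed neighborhood of the $\varepsilon=0$ system. Multiplying $D_i$ by $1+\eta$ is a change of order $\varepsilon^2$, so it stays in that neighborhood and moves every $s_m$ to the left. This proves (b).

Further parameters can be carried through both uses of the implicit function theorem, with $M_n$ and $\gamma$ held fixed. ∎

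### C. Almost Every Weakly Lossy Network

Fix a connected graph with $n\ge3$ generators at distinct buses. Fix also which buses, if any, carry shunts or constant power loads. Line $\ell$ has impedance $\varepsilon R_\ell+jX_\ell$, and a shunt at bus $b$ has admittance $\varepsilon G_b+jB_b$.

The *network parameters* are $R_\ell$, $X_\ell$, $G_b$, $B_b$, $X_i'$, the EMF phasors, and the voltages of the constant power buses at $\varepsilon=0$. These determine the load powers. As $\varepsilon$ varies, the EMFs and load powers are held fixed.

**Theorem 3.** For Lebesgue-almost every parameter vector whose $\varepsilon=0$ network is cohesive, there is an $\varepsilon_0>0$ such that
$$q^\star=1\ \text{ at }\varepsilon=0,\qquad q^\star=n-1\ \text{ for }0<\varepsilon<\varepsilon_0 .$$
For each such $\varepsilon>0$, there are $M$, $D$ and one record with $n-2$ tones with the following property. For every generator $i$ and every $\eta\in(0,\tfrac12]$, the record is produced by an event with source $i$, in a system which differs from $(M,D)$ only by a factor $1\pm\eta$ in $D_i$. In this record, all generators have $P^\star_i>0$ at all tones.

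*Proof.* Theorem 1 covers $\varepsilon=0$, and Theorem 2 gives the upper bound. The rest follows from Lemmas 1 and 3 once we show that nondegeneracy holds almost everywhere.

At $\varepsilon=0$, set $H=\mathrm{diag}(\sigma)^{-1}A$ and
$$\mathcal O(x)=\det\big[x,\ H^\top x,\ \dots,\ (H^\top)^{n-2}x\big].$$
By the Vandermonde formula, $\mathcal O(x)\ne0$ exactly when the $\lambda_m$ are distinct and $x^\top u_m\ne0$ for all $m\geq0$. Now $(\sigma+\nu)^\top u_0=\sqrt c$, and $(\sigma+\nu)^\top u_m=\nu^\top u_m$ for $m\ge1$. Nondegeneracy is thus equivalent to
$$\mathcal O(\sigma+\nu)\prod_{i<n}\mathcal O(e_i)\ne0. \tag{11}$$

The quantities $K(0)$, $K'(0)$ and $\pi'(0)$ are obtained by solving linear systems whose coefficients are rational in the parameters, with phasors written in rectangular form. The left side of (11) is therefore a rational function. It suffices to show that it is nonzero at one point.

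Take a spanning tree and its smallest subtree which contains all generator buses. A leaf of this subtree is a generator bus, and we label its generator $n$. Set all shunts and load powers to zero. Set $R_\ell=0$, except on the subtree line incident to that leaf. Let the reactances of all other tree lines tend to $0$, and let those of the non-tree lines tend to $\infty$.

The circuit equations remain uniquely solvable in the limit, so $K(0)$ and $K'(0)$ converge. The limit is a star in which only generator $n$ is connected through a resistance. Appendix B gives a nondegenerate star of this kind. By continuity, (11) holds near it. ∎

**Corollary 1.** For the networks of Theorem 3 with $0<\varepsilon<\varepsilon_0$, the lower bound persists even if the locator is told every inertia exactly and every damping to within any positive relative tolerance.

*Proof.* Tell the locator $(M,D)$, and take $\eta$ sufficiently small. ∎

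**Remark 1.** The ambiguous events are resonant: $n-1$ of the dampings are of order $\varepsilon^2$. Exact equality of the records requires tuned parameters. Since the record of an event depends continuously on $(M,D)$, agreement within any positive measurement tolerance persists on an open set of parameters.

### D. Prescribed Tones

In Theorem 3, the network dictates the ratios of the tones. Periodic sources produce harmonics instead, and the next result covers this case.

**Theorem 4.** Let $n\ge3$, and let $\Omega_1,\dots,\Omega_{n-2}$ be distinct positive frequencies. There is a cohesive radial network with $n$ machines and a record with exactly these tones which is produced by an event with source $i$, for every $i$. Only one line of the network has resistance, and its $R/X$ ratio can be made arbitrarily small.

*Proof.* Use the star of Appendix B, with each spoke's reactance divided equally between a transient reactance and a line. Choose $\omega>0$ such that $(\Omega_m/\omega)^2>1+\sqrt2$ for all $m$.

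By (12), there are distinct angles $\delta_m\in(0,45^\circ)$ for which $\lambda_m=(\Omega_m/\omega)^2$ in the limit $t=0$. The Jacobian of the $\lambda_m$ with respect to these angles is nonsingular. For small $t>0$, we can therefore adjust the angles so that the same equalities hold, the Jacobian remains nonsingular, and the family is nondegenerate.

Fix such a $t$. The frequencies in Lemma 3 are smooth in $\varepsilon$ and in the angles. For all small $\varepsilon>0$, the implicit function theorem gives angles at which they equal $\Omega_m/\omega$ exactly. Replacing $(M,D)$ by $(M/\omega^2,D/\omega)$ multiplies all roots by $\omega$. Lemma 1 completes the proof. ∎

## V. Illustrative Example

We give a three-machine example which can be checked by hand. Transient reactances are neglected. For $0<g<1$ and $r=(1+g)/(1-g)$, take a triangle with
$$k_{13}=k_{31}=r,\qquad k_{12}=k_{21}=r^2,\qquad k_{23}=r^3,\qquad k_{32}=1 .$$
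Only line 2–3 is resistive, and it satisfies
$$\frac RX\tan(\delta_2-\delta_3)=\frac{r^3-1}{r^3+1}.$$

Set $M_i=K_{ii}/2$ and $D_i=gM_i$. Then $M^{-1}\mathcal Z$ is circulant with first row $(a,\,-1-g,\,-1+g)$, where $a=s^2+gs+2$. Its determinant is
$$s(s+g)(s^2+3)(s^2+2gs+3+g^2).$$
There is an undamped mode at $\Omega=\sqrt3$, in which the rotors swing with equal amplitudes and $120^\circ$ apart.

Adding $d$ to any one ratio $D_i/M_i$ adds $d\,s\,(a^2-1+g^2)$ to the determinant. The root $j\sqrt3$ then moves at the rate
$$\frac{\partial s}{\partial d}=\frac1{-6+j\sqrt3\,g},$$
whose real part is negative. For small $d>0$, Lemma 1 gives three stable events with different sources and the same record. All three generators appear as sinks, as in the DEF failures simulated in [6]. By Theorem 2, any event in this network with two tones reveals its source.

For $g=0.02$, line 2–3 can have $R/X=0.15$ and an angle difference of about $21.8^\circ$. With time rescaled so that the tone is at 1 Hz, $D_i/M_i\approx0.073\ \mathrm{s}^{-1}$.

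## VI. Conclusion and Future Work

We have determined the worst-case spectral information needed to locate a torque source in a linearized, cohesive classical network with unknown inertias and dampings. One tone suffices exactly when the DEF method is already reliable. At any loss level, $n-1$ tones suffice. In almost every sufficiently weakly lossy network, no method can guarantee success with fewer.

For strongly lossy networks which violate (2), our results give only $2\le q^\star\le n-1$. It also remains open how the count changes under a known lower bound on damping, or with voltage regulators and higher order generator models.

## Appendix A

We prove Lemma 2. If $D_i^2\ge4M_iK_{ii}$, then $M_is^2+D_is+K_{ii}$ has two negative real roots. Its modulus thus exceeds $K_{ii}$ for all $s\ne0$ with $\mathrm{Re}\,s\ge0$. When this holds for every $i$, the system is stable by diagonal dominance.

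Any damping vector allowed by the lemma can be increased to such a vector without leaving the allowed set. It therefore suffices to exclude undamped modes for large $\Lambda$.

Suppose there are undamped modes $(\Omega,\xi)$ along a sequence with $\Lambda\to\infty$. Normalize $\max_i|\xi_i|=1$. Pass to a subsequence on which the maximum is attained at a fixed index $a$, the vector $\xi$ converges, and each $D_i$ converges in $[d,\infty]$. At most two of these limits are finite, and some $D_h\to\infty$.

Row $a$ gives
$$|K_{aa}-M_a\Omega^2+j\Omega D_a|\le K_{aa},$$
so $D_a^2+M_a^2\Omega^2\le2M_aK_{aa}$. Thus $D_a$ is bounded, $h\ne a$, and we may assume that $\Omega$ converges.

Suppose first that $\Omega\to0$. Row $a$ also gives
$$K_{aa}-M_a\Omega^2\le K_{aa}-k_{ah}(1-|\xi_h|),$$
so $|\xi_h|\ge1-O(\Omega^2)$. Row $h$ gives
$$|K_{hh}-M_h\Omega^2+j\Omega D_h|\,|\xi_h|\le K_{hh}.$$
Together, these imply $\Omega^2D_h^2=O(\Omega^2)$, which contradicts $D_h\to\infty$.

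Suppose instead that $\Omega$ has a positive limit. Then $\xi_i\to0$ whenever $D_i\to\infty$. The remaining one or two entries converge to a nonzero null vector of the corresponding principal block of $\mathcal Z(j\Omega)$. Positive row weights $w_i$ make a block of $K$ of this size symmetric. The imaginary part of the resulting quadratic form gives $\Omega\sum_iw_iD_i|\xi_i|^2=0$, which is again a contradiction. ∎

## Appendix B

We construct a nondegenerate star. Write $b=n-1$, and let $m$ range over $1,\dots,n-2$. Unit EMFs are joined to a common bus as follows, where $t>0$ is small.

| Generator | Spoke impedance | Rotor angle |
|---|---|---|
| $m$ | $j/t$ | distinct $\delta_m\in(0,45^\circ)$ |
| $b$ | $j$ | $0$ |
| $n$ | $\varepsilon+j$ | $-45^\circ$ |

Set $w_m=t$, $w_b=w_n=1$, $w=\sum_iw_i$ and $\delta_{il}=\delta_i-\delta_l$. The star-mesh transformation gives
$$k_{il}=S_{il}(1+\varepsilon\,\theta_{il}\tan\delta_{il})+O(\varepsilon^2),\qquad S_{il}=\frac{w_iw_l}{w}\cos\delta_{il}>0 .$$
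Here $\theta_{il}=1-1/w$ if $n\in\{i,l\}$, and $\theta_{il}=-1/w$ otherwise. At $\varepsilon=0$, we have $\sigma_i=S_{in}$. The estimates below hold as $t\to0$, locally uniformly in the angles.

*Eigenvalues.* The matrix $H=\mathrm{diag}(\sigma)^{-1}A$ is analytic in $t$ and is triangular at $t=0$. Its eigenvalues there are $1$ and
$$\lambda_m=1+\frac{S_{mb}}{S_{mn}}=1+\frac{\sqrt2}{1-\tan\delta_m}, \tag{12}$$
which are distinct. The eigenvector for $\lambda_m$, scaled so that its $m$th entry is $1$, is $v=e_m+O(t)$.

*Eigenvector entries.* From $\sigma^\top v=0$, we get
$$v_b=-t(\cos\delta_m-\sin\delta_m)+O(t^2)\ne0 .$$
For $i\le n-2$ with $i\ne m$, row $i$ of (6) gives
$$(\lambda_i-\lambda_m)\sigma_iv_i=S_{im}+S_{ib}v_b+O(t^3)=\frac{t^2}{w}\sin\delta_m(\cos\delta_i+\sin\delta_i)+O(t^3).$$
Thus no entry of $v$ vanishes.

*The vector $\nu$.* With $\phi=\pi'(0)/2$, define
$$N_{il}=\lim_{\varepsilon\to0}\frac{\pi_ik_{il}-\pi_lk_{li}}{2\varepsilon}=S_{il}\big(\theta_{il}\tan\delta_{il}+\phi_i-\phi_l\big).$$
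Then $N$ is antisymmetric, $\nu_i=N_{ni}$, and $\sum_lN_{il}=0$ for each $i$.

These balance equations, with $\phi_n=0$, determine $\phi$. After the $m$th equation is divided by $t$ for each $m$, the equations for $i<n$ remain nonsingular at $t=0$. Hence $\phi$ is bounded. It follows that $N_{nm}$ and $N_{mb}$ are $O(t)$, that they differ by $O(t^2)$, and that $N_{bn}=O(t)$.

Summing $N_{il}/S_{il}$ around the triangle $n\to m\to b\to n$ cancels $\phi$ and gives
$$\nu_m\Big(\frac1{S_{nm}}+\frac1{S_{mb}}\Big)=\tfrac12\big[1-\tan(\delta_m+45^\circ)-\tan\delta_m\big]+O(t).$$
The bracket is negative, so $\nu_m$ has exact order $t$. Therefore $\nu^\top v=\nu_m+O(t^2)\ne0$. The star is nondegenerate for all small $t>0$. ∎
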